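\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bR}{\bar{\mathcal{R}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{Selection of Solutions in Multi-parameter\\ Tikhonov Regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

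\begin{document}

\maketitle

\begin{abstract}
  We study which solution multi-parameter Tikhonov regularisation selects when the parameters vanish at different rates.
  Grasmair's convergence theorem needs a solution at which all regularisation terms are finite, and it leaves open when the limit minimises the dominating terms.
  In topological spaces, and with errors in data and operator, we give parameter choices that need no such solution and yield minimising limits.
  For a large class of linear problems in Banach spaces we find a necessary and sufficient condition and prove a dichotomy:
  either the limits are minimising for all data covered by Grasmair's theorem, or the method diverges for a residual set of true solutions.
  In Hilbert scales we determine the sharp relation between the parameters.
\end{abstract}

\section{Introduction}

Tikhonov regularisation stabilises an ill-posed equation $F(x)=y$ with noisy right hand side $y^\delta$ by minimising
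\[
\cS(F(x),y^\delta)+\alpha\cR(x)\,,
\]
where $\cS$ measures the misfit and $\cR$ penalises implausible solutions.
If $\alpha$ and $\cS(y,y^\delta)/\alpha$ tend to zero, then the minimisers accumulate at solutions of the equation, and these minimise $\cR$ among all solutions~\cite{EHN,SV}.
The last property matters whenever $F$ is not injective, because it identifies what the method computes.

Often several terms are combined, for instance a norm of the unknown and a norm of its derivative.
This leads to the functional
\begin{equation}\label{eq:T}
  \cT(x;\alpha,y,F):=\cS(F(x),y)+\sum_{k=1}^n\alpha_k\cR_k(x)\;.
\end{equation}
Grasmair~\cite[Theorem~3.3]{Gra} has proved the convergence of this method in topological spaces, allowing for operator errors and for parameters of different orders.
He assumes that some solution lies in the joint domain $\cD$ of the terms $\cR_k$, and that the errors are small compared with $\sum_k\alpha_k$.
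If $\alpha/\sum_k\alpha_k$ tends to $\bar\alpha$ and $\bR:=\sum_k\bar\alpha_k\cR_k$, then he obtains limits $x^\dagger$ that solve the equation and satisfy
\begin{equation}\label{eq:gra}
  \bR(x^\dagger)\le\inf\{\bR(x):x\in\cD,\ F(x)=y\}\;.
\end{equation}
When some $\bar\alpha_k$ vanishes, this is weaker than the single-parameter theorem in two respects.
A solution has to exist in the domain of a term that disappears in the limit, and $x^\dagger$ is compared only with such solutions.
Grasmair points out that $x^\dagger$ may fail to minimise $\bR$ among all solutions, but gives neither an example nor a criterion.

Ito, Jin, and Takeuchi~\cite{IJT1,IJT2} identify the limit under a--posteriori rules when the ratio of the parameters stays away from zero and infinity.
Degenerate ratios are admitted in~\cite[Theorem~4.4]{BH}, which concerns a sum of two total variation functionals.
Our examples show that, for general terms, such a statement needs a condition on the smaller parameters.
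Solutions outside the domain of a single penalty are the subject of the theory of oversmoothing~\cite{HP,Nat}.
There, stability estimates determine the solution, so that the question of selection does not arise.

In this paper, we first work in the setting of~\cite{Gra} and drop both the solution in $\cD$ and the coercivity of the individual terms.
We prove an estimate that contains~\eqref{eq:gra} and yields an a--posteriori rule with $\bR$-minimising limits.
For compact problems, there is also an a--priori rule that does not depend on the solution.
If the data space is a complete metric space, then every parameter choice produces a minimising accumulation point for generic data.

Then we turn to linear problems in Banach spaces, where we obtain our main result, Theorem~\ref{th:main}.
The single-parameter conclusion holds for all data in $F(\cD)$ if and only if the kernel of $F$ can be approximated at negligible cost.
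If this condition fails, then the method diverges for a residual set of true solutions, even without noise.
Thus a parameter choice that converges for all attainable data cannot produce a wrong limit in Grasmair's theorem.
For quadratic functionals, mere boundedness implies convergence to the right solution for all attainable data.
In Hilbert scales we find the exact admissible orders of the parameters, and we construct wrong limits explicitly.

Several ideas come from elsewhere.
The comparison of rescaled minimal values is the usual argument of variational convergence~\cite{Att,BHS}, and the gap in~\eqref{eq:gra} is of Lavrentiev type.
Our kernel condition is an analogue of the \emph{kernel approximability} of the least-squares projection method.
For that method, Du~\cite{Du} has shown that uniform boundedness implies kernel approximability and is equivalent to convergence, and he has constructed a wrong limit using a one-dimensional kernel (see also~\cite{DD,Kin}).
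Theorem~\ref{th:hilbert} and Example~\ref{ex:wrong} are counterparts of these results.
The arguments for projection methods rely on linear reconstruction maps, which are not available in Theorem~\ref{th:main}.

\section{Preliminaries}

We adopt the framework of~\cite{Gra}.
Let $(X,\tau)$ be a topological space and $Y$ a set, and let $\cS\colon Y\times Y\to\R_{\ge0}$ vanish precisely on the diagonal.
The set $Y$ carries the coarsest topology $\sigma$ that makes all functions $\cS(z,\cdot)$ continuous.
If $\cS$ is a power of a metric, this is the metric topology.
The terms $\cR_k\colon X\to[0,+\infty]$ have the joint domain $\cD:=\{x:\sum_k\cR_k(x)<+\infty\}\neq\emptyset$, and we set $0\cdot\infty:=0$.

The class $\cF(\tau)$ consists of the mappings $F\colon X\to Y$ with the following two properties.
\begin{itemize}
\item[(F1)] The function $(x,y)\mapsto\cS(F(x),y)$ is sequentially lower semi-continuous.
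\item[(F2)] Given $x\in X$ and $y\in Y$, there are $u_i\in\cD$ with $u_i\to x$, $\cS(F(u_i),y)\to\cS(F(x),y)$, and $\cR_k(u_i)\to\cR_k(x)$ for all $k$.
\end{itemize}
Operator errors are measured by
\[
d_{K,L}(F,G):=\sup\{\abs{\cS(F(x),z)-\cS(G(x),z)}:x\in K,\ z\in L\}\,,
\]
and $F^{(l)}\to F$ means that $d_{K,L}(F^{(l)},F)\to0$ for all sequentially compact $K\subset X$ and $L\subset Y$.
By~\cite[Lemma~2.7]{Gra}, if $F^{(l)}\to F$ in $\cF(\tau)$, $x^{(l)}\to x$, and $y^{(l)}\to y$, then
\begin{equation}\label{eq:seq}
  \lim_l\cS(F^{(l)}(x),y^{(l)})=\cS(F(x),y)\le\liminf_l\cS(F^{(l)}(x^{(l)}),y^{(l)})\;.
\end{equation}

The next assumption is in force throughout the paper.

\begin{assumption}\label{ass:basic}
  We have $F\in\cF(\tau)$, and each $\cR_k$ is sequentially lower semi-continuous.
  A vector $\bar\alpha\in[0,1]^n$ with $\sum_k\bar\alpha_k=1$ is fixed, and the sub-level sets of $\bR:=\sum_k\bar\alpha_k\cR_k$ are sequentially compact.
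\end{assumption}

We call the indices in $I:=\{k:\bar\alpha_k>0\}$ \emph{leading} and those in $J:=\{k:\bar\alpha_k=0\}$ \emph{minor}.
If $\alpha_k>0$ for all $k\in I$, the direct method shows that $\cT(\cdot;\alpha,y,F)$ attains its infimum, which we denote by $\cV(\alpha,y,F)$.
Likewise,
\[
m(y):=\inf\{\bR(x):F(x)=y\}
\]
is attained whenever it is finite, and its minimisers are the \emph{$\bR$-minimising solutions}.
We write $m_\cD(y)$ for the right hand side of~\eqref{eq:gra}.

A \emph{parameter sequence} is a sequence of vectors $\alpha^{(l)}\in\R^n_{\ge0}\setminus\{0\}$ with
\[
t_l:=\sum_k\alpha_k^{(l)}\to0
\qquad\text{and}\qquad
\bar\alpha^{(l)}:=\alpha^{(l)}/t_l\to\bar\alpha\;.
\]
Splitting the normalised penalty into $P_l:=\sum_{k\in I}\bar\alpha_k^{(l)}\cR_k$ and $M_l:=\sum_{k\in J}\bar\alpha_k^{(l)}\cR_k$, we have
\begin{equation}\label{eq:split}
  (1-\varepsilon_l)\bR\le P_l\le(1+\varepsilon_l)\bR
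  \qquad\text{and}\qquad
  M_l(u)\to0\ \text{ for } u\in\cD
\end{equation}
with some $\varepsilon_l\to0$.
Discarding finitely many terms, we assume that $\varepsilon_l\le1/2$, $t_l\le1$, and $\alpha_k^{(l)}>0$ for $k\in I$.

\begin{definition}\label{de:adm}
  Fix a parameter sequence and let $m(y)<+\infty$.
  A sequence $(y^{(l)},F^{(l)})\in Y\times\cF(\tau)$ is an \emph{admissible perturbation}, if $y^{(l)}\to y$, $F^{(l)}\to F$, and
  \[
  \cS(y,y^{(l)})+d_{K,L}(F^{(l)},F)=o(t_l)\,,
  \]
  where $K:=\{x:\bR(x)\le m(y)+1\}$ and $L:=\{y\}\cup\{y^{(l)}\}_{l\in\N}$.
  Minimisers $x^{(l)}$ of $\cT(\cdot;\alpha^{(l)},y^{(l)},F^{(l)})$ are called \emph{regularised solutions}.
  They are \emph{consistent}, if $\bR(x^{(l)})\to m(y)$.
\end{definition}

\begin{remark}\label{re:gra}
  In~\cite[Theorem~3.3]{Gra}, every $\cR_k$ is coercive, a solution $x_0\in\cD$ is given, and the error condition is imposed with $K$ replaced by
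  \[
  K_0:=\{x:\cR_k(x)\le\cR_k(x_0)+1\text{ for some }k\}\;.
  \]
  Since $K\subset\{x:\bR(x)\le\bR(x_0)+1\}\subset K_0$, these hypotheses imply ours.
\end{remark}

\begin{lemma}\label{le:lower}
  Let $m(y)<+\infty$ and consider an admissible perturbation.
  Then regularised solutions satisfy
  \begin{equation}\label{eq:res}
    \cS(F^{(l)}(x^{(l)}),y^{(l)})\to0\;.
  \end{equation}
  For any sequence with~\eqref{eq:res} we have $\liminf_l\bR(x^{(l)})\ge m(y)$.
  Moreover, each sub-sequence on which $\bR$ is bounded has a further sub-sequence that converges to a solution $x^\dagger$ of $F(x)=y$ with $\bR(x^\dagger)\le\limsup_l\bR(x^{(l)})$.
\end{lemma}

\begin{proof}
  For $u\in\cD$, minimality and~\eqref{eq:seq} give
  \[
  \limsup_l\cS(F^{(l)}(x^{(l)}),y^{(l)})\le\lim_l\cT(u;\alpha^{(l)},y^{(l)},F^{(l)})=\cS(F(u),y)\;.
  \]
  By (F2), applied at a solution, the right hand side can be made arbitrarily small.
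  This proves~\eqref{eq:res}.

  If $\bR$ is bounded on a sub-sequence, then a further sub-sequence converges to some $x^\dagger$.
  From~\eqref{eq:seq} and~\eqref{eq:res} we get $F(x^\dagger)=y$.
  Along this sub-sequence, $m(y)\le\bR(x^\dagger)\le\liminf\bR(x^{(l)})$, which implies both remaining assertions.
\end{proof}

Consistency is therefore the full single-parameter conclusion.
Every sub-sequence of a consistent sequence has a sub-sequence converging to an $\bR$-minimising solution, and the values of $\bR$ converge as well.
If $\tau$ is the weak topology of a Hilbert space and $\bR$ is the square of its norm, then these sub-sequences converge in norm.

\section{Convergence}

In this section we give conditions for consistency that do not need a solution in $\cD$.
We start with two ways of choosing the minor parameters and then consider arbitrary parameter sequences.

\subsection{Parameter Choice}

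Denote by $\alpha_I$ the vector obtained from $\alpha$ by setting the minor components to zero.
The influence of the minor terms is measured by
\[
\Delta_l:=\frac{\cV(\alpha^{(l)},y^{(l)},F^{(l)})-\cV(\alpha_I^{(l)},y^{(l)},F^{(l)})}{t_l}\ge0\,,
\]
which involves only the perturbed data and the perturbed operator.

\begin{theorem}\label{th:conv}
  Let $m(y)<+\infty$, consider an admissible perturbation, and put $\Delta:=\limsup_l\Delta_l$.
  \begin{enumerate}
  \item Regularised solutions satisfy $\limsup_l\bR(x^{(l)})\le m(y)+\Delta$.
    If $\Delta<+\infty$, then each sub-sequence has a sub-sequence converging to a solution $x^\dagger$ with $\bR(x^\dagger)\le m(y)+\Delta$.
    If $\Delta=0$, then they are consistent.
  \item Under the hypotheses of~\cite[Theorem~3.3]{Gra} we have $\Delta\le m_\cD(y)-m(y)$.
  \item If $l$ and the leading components of $\alpha^{(l)}$ are fixed and the minor components tend to zero, then $\Delta_l$ tends to zero.
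  \end{enumerate}
\end{theorem}

\begin{proof}
  We first show that
  \begin{equation}\label{eq:red}
    \cV(\alpha_I^{(l)},y^{(l)},F^{(l)})/t_l\to m(y)\;.
  \end{equation}
  An $\bR$-minimising solution $x^*$ lies in $K$, and thus
  \[
  \cV(\alpha_I^{(l)},y^{(l)},F^{(l)})\le\cS(y,y^{(l)})+d_{K,L}(F^{(l)},F)+t_lP_l(x^*)=t_l\bigl(m(y)+o(1)\bigr)\;.
  \]
  In particular, the minimisers for the parameters $\alpha_I^{(l)}$ satisfy~\eqref{eq:res}.
  Lemma~\ref{le:lower} and~\eqref{eq:split} now give the matching lower bound.

  Assertion (i) follows from~\eqref{eq:red}, Lemma~\ref{le:lower}, and the inequality
  \begin{equation}\label{eq:RV}
    (1-\varepsilon_l)\bR(x^{(l)})\le\cV(\alpha^{(l)},y^{(l)},F^{(l)})/t_l\;.
  \end{equation}

  For (ii), let $u\in\cD$ be a solution with $\bR(u)\le\bR(x_0)$.
  Then $u\in K_0$, and testing with $u$ shows that $\cV(\alpha^{(l)},y^{(l)},F^{(l)})/t_l\le\bR(u)+o(1)$.
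  It remains to take the infimum over $u$ and to subtract~\eqref{eq:red}.

  For (iii), let $\eta>0$.
  Applying (F2) for $F^{(l)}$ at a minimiser of the reduced functional, we find $u\in\cD$ with $\cT(u;\alpha_I^{(l)},y^{(l)},F^{(l)})\le\cV(\alpha_I^{(l)},y^{(l)},F^{(l)})+\eta$.
  Hence $t_l\Delta_l\le\eta+\sum_{k\in J}\alpha_k^{(l)}\cR_k(u)$.
  As $t_l$ is bounded from below by the leading components, the claim follows.
\end{proof}

\begin{remark}
  Parts (i) and (ii) contain Grasmair's theorem.
  Part (iii) yields an a--posteriori rule.
  Choose the leading parameters as for the single term $\bR$, start from any positive minor parameters, and halve them until $\Delta_l\le t_l$ and $\sum_{k\in J}\alpha_k^{(l)}\le t_l^2$.
  The procedure stops with all parameters positive, and it gives consistency whenever $m(y)<+\infty$.
\end{remark}

For a--priori statements we use the quasi-triangle inequality
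\begin{equation}\label{eq:tri}
  \cS(z_1,z_2)\le s\bigl(\cS(z_1,z_3)+\cS(z_3,z_2)\bigr)\,,\qquad z_1,z_2,z_3\in Y\,,
\end{equation}
with some $s\ge1$, which holds for all powers of metrics.
We call a parameter sequence \emph{compatible} with $y$, if $m(y)<+\infty$ and
\[
\limsup_l\cV(\alpha^{(l)},y,F)/t_l\le m(y)\;.
\]

\begin{lemma}\label{le:comp}
  Assume~\eqref{eq:tri}.
  If the parameter sequence is compatible with $y$, then the regularised solutions are consistent for every admissible perturbation.
\end{lemma}

\begin{proof}
  Let $u_l$ minimise $\cT(\cdot;\alpha^{(l)},y,F)$.
  Then
  \[
  \cS(F(u_l),y)/t_l+(1-\varepsilon_l)\bR(u_l)\le m(y)+o(1)\,,
  \]
  while $\liminf_l\bR(u_l)\ge m(y)$ by Lemma~\ref{le:lower}.
  Hence $\cS(F(u_l),y)=o(t_l)$, and $u_l\in K$ for large $l$.
  Testing the perturbed functional with $u_l$ gives
  \[
  \cV(\alpha^{(l)},y^{(l)},F^{(l)})\le s\bigl(\cS(F(u_l),y)+\cS(y,y^{(l)})\bigr)+d_{K,L}(F^{(l)},F)+\cV(\alpha^{(l)},y,F)\;.
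  \]
  The right hand side is at most $t_l(m(y)+o(1))$, and we conclude with~\eqref{eq:RV} and Lemma~\ref{le:lower}.
\end{proof}

The continuity assumption in the next result holds, for instance, for compact linear operators between Hilbert spaces, with $\tau$ the weak topology.

\begin{theorem}\label{th:apriori}
  Assume~\eqref{eq:tri}, and let $F$ be sequentially $\tau$-$\sigma$-continuous on the sub-level sets of $\bR$.
  Then there is a function $\omega\colon(0,1]\to\R_{>0}$, depending only on $\cS$, $F$, $\bar\alpha$, and the terms $\cR_k$, with the following property.
  If a parameter sequence satisfies
  \[
  \alpha_k^{(l)}\le\omega(t_l)\qquad\text{for all }k\in J\text{ and }l\in\N\,,
  \]
  then the regularised solutions are consistent for every $y$ with $m(y)<+\infty$ and every admissible perturbation.
\end{theorem}

\begin{proof}
  We claim that for $r\ge0$ and $\eta>0$ there is a constant $C(r,\eta)\ge0$ such that each $x$ with $\bR(x)\le r$ admits some $u\in\cD$ with
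  \begin{equation}\label{eq:net}
    \bR(u)<r+\eta\,,\qquad\cS(F(u),F(x))<\eta\,,\qquad\sum_{k\in J}\cR_k(u)\le C(r,\eta)\;.
  \end{equation}
  Otherwise, there are $x_i$ with $\bR(x_i)\le r$ for which~\eqref{eq:net} cannot be achieved with the constant $i$.
  A sub-sequence converges to some $x$ with $\bR(x)\le r$.
  By (F2), some $u\in\cD$ satisfies the first two inequalities for this $x$.
  Along the sub-sequence we have $F(x_i)\to F(x)$, and thus $\cS(F(u),F(x_i))<\eta$ for large $i$.
  As $\sum_{k\in J}\cR_k(u)\le i$ for large $i$, this is a contradiction.

  Now define
  \[
  \omega(t):=\frac{t^2}{1+\max\{C(it,t^2):i\in\N\cup\{0\},\ it\le1/t\}}\;.
  \]
  Let $m(y)<+\infty$.
  For large $l$, the number $r_l:=t_l\lceil m(y)/t_l\rceil$ is at most $1/t_l$.
  We apply~\eqref{eq:net} with $r=r_l$ and $\eta=t_l^2$ to an $\bR$-minimising solution, and obtain
  \[
  \cV(\alpha^{(l)},y,F)\le t_l^2+(1+\varepsilon_l)t_l\bigl(m(y)+t_l+t_l^2\bigr)+t_l^2\;.
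  \]
  Thus the sequence is compatible with $y$, and Lemma~\ref{le:comp} applies.
\end{proof}

\subsection{Generic Data}

Recall that a set is \emph{residual}, if it contains a countable intersection of dense open sets.

\begin{theorem}\label{th:generic}
  Let $\cS=d^p$ for a complete metric $d$ on $Y$ and some $p>0$.
  Equip $Y_0:=\{y:m(y)<+\infty\}$ with the metric $d(y,\tilde y)+\abs{m(y)-m(\tilde y)}$.
  Then $Y_0$ is a Baire space, and for every parameter sequence there is a residual set of data $y\in Y_0$ with the following property.
  For every admissible perturbation, the regularised solutions have a sub-sequence that converges to an $\bR$-minimising solution.
\end{theorem}

\begin{proof}
  By (F1) and Assumption~\ref{ass:basic}, the function $m$ is lower semi-continuous on $Y$.
  Its graph
  \[
  \{(y,r):m(y)\le r\}\cap\bigcap_{j\in\N}\{(y,r):m(y)>r-1/j\}
  \]
  is therefore a $G_\delta$-set in $Y\times\R$.
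  Since $Y_0$ is homeomorphic to this graph, it is completely metrisable and hence a Baire space.

  Consider the sets
  \[
  U_j:=\{y\in Y_0:\cV(\alpha^{(l)},y,F)/t_l<m(y)+1/j\text{ for some }l\ge j\}\;.
  \]
  They are open, because $\cV$ is upper semi-continuous in $y$ and $m$ is continuous on $Y_0$.
  To show that they are dense, let $y\in Y_0$.
  Applying (F2) at an $\bR$-minimising solution, we find $u_i\in\cD$ with $F(u_i)\to y$ in $Y$ and $\bR(u_i)\to m(y)$.
  As $m(F(u_i))\le\bR(u_i)$ and $m$ is lower semi-continuous, also $m(F(u_i))\to m(y)$.
  Thus $F(u_i)\to y$ in $Y_0$, and for large $i$ we have
  \[
  \limsup_l\cV(\alpha^{(l)},F(u_i),F)/t_l\le\bR(u_i)<m(F(u_i))+1/j\,,
  \]
  so that $F(u_i)\in U_j$.

  If $y\in\bigcap_jU_j$, then a sub-sequence of the parameters is compatible with $y$.
  Lemmas~\ref{le:comp} and~\ref{le:lower} conclude the proof.
\end{proof}

\begin{example}\label{ex:nonlin}
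  The exceptional set need not be empty, even if the method converges for all data.
  Let $X=[0,1]\times\{0,1\}$, $Y=[0,1]$, $F(\xi,i)=\xi$, and $\cS(z,y)=\abs{z-y}^2$.
  Put $\cR_1(\xi,i)=i$, $\cR_2(\xi,1)=0$, and $\cR_2(\xi,0)=\xi^{-2}\in[1,+\infty]$, and choose $\alpha_2=\alpha_1^{3/2}$.
  For exact data $y>0$, the regularised solutions converge to the $\cR_1$-minimising solution $(y,0)$.
  For $y=0$, each point $(\xi,0)$ costs at least $2\alpha_1^{3/4}>\alpha_1$.
  Thus the regularised solution is $(0,1)$, which is not $\cR_1$-minimising.
\end{example}

\section{Linear Problems}

We now show that for a large class of linear problems the behaviour of Example~\ref{ex:nonlin} is impossible, and that consistency can be characterised.

\subsection{Banach Spaces}

From now on, the words bounded, dense, open, and residual refer to the norm of $X$.
The topology $\tau$ will typically be a weak or weak$^*$ topology.

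\begin{assumption}\label{ass:lin}
  The spaces $X$ and $Y$ are real Banach spaces, $F=A$ is a bounded linear operator, and $\cS(z,y)=\norm{z-y}^p$ with $p\ge1$.
  The leading terms are convex and bounded on bounded sets, and $\bR$ has bounded sub-level sets.
  The minor terms are $\cR_k=\nu_k^{q_k}$ with $q_k\ge1$ and semi-norms $\nu_k\colon X\to[0,+\infty]$, and the subspace $\cD$ is dense.
  In addition, one of the following conditions holds.
  \begin{itemize}
  \item[(A)] The smallest of the exponents $p$ and $q_k$, denoted by $q$, is larger than one.
  \item[(B)] For all $z\in\ker A$ and $\rho>0$ we have
    \[
    \theta_{z,\rho}(h):=\sup_{\norm{x}\le\rho}\frac{\bR(x+hz)+\bR(x-hz)-2\bR(x)}{h}\to0\qquad\text{as }h\to0^+\;.
    \]
  \end{itemize}
\end{assumption}

Condition (A) allows for non-smooth leading terms.
Condition (B) holds for $\bR=\norm{\cdot}_{L^r}^r$ on $L^r$, $1<r<\infty$, and allows for minor terms like the total variation or the $\ell^1$-norm.

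The functions $\bR$ and
\[
\mu(x):=m(Ax)=\inf_{z\in\ker A}\bR(x+z)
\]
are convex and bounded on bounded sets, and hence Lipschitz continuous on bounded sets.
Define
\[
Q_l(x):=\norm{Ax}^p/t_l+M_l(x)\;.
\]
With a constant $\gamma\ge1$ depending only on the exponents $q_k$, we have
\begin{equation}\label{eq:hom}
  M_l(x\pm x')\le\gamma\bigl(M_l(x)+M_l(x')\bigr)
  \quad\text{and}\quad
  Q_l(x/\lambda)\le\lambda^{-q}Q_l(x)\ \text{ for }\lambda\ge1\;.
\end{equation}

\begin{definition}
  A parameter sequence satisfies the \emph{kernel condition}, if for every $z\in\ker A$ there are $z_l\in X$ with $\norm{z_l-z}\to0$ and $Q_l(z_l)\to0$.
\end{definition}

This condition does not involve the leading functionals.
It holds for all parameter sequences if $\cD\cap\ker A$ is dense in $\ker A$, in particular if $A$ is injective or has finite rank.

We call a sequence of minimisers $x_l$ of $\cT(\cdot;\alpha^{(l)},Ax,A)$ a \emph{reconstruction} of $x$.
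For $\eta>0$, let $E_\eta$ be the set of all $x\in X$ that have a reconstruction with $\limsup_l\bR(x_l)\le\mu(x)+\eta$.
We write $B_\rho$ for the open ball of radius $\rho$ around zero.
The following lemma is the key step.
It builds approximations of a kernel element from the errors of the method.

\begin{lemma}\label{le:key}
  Let Assumption~\ref{ass:lin} hold and suppose that the kernel condition fails.
  Then for every $\rho>0$ there is $\eta>0$ such that no non-empty open set $U\subset B_\rho$ satisfies
  \begin{equation}\label{eq:U}
    U\cap(\cD+\ker A)\subset E_\eta\;.
  \end{equation}
  In case \textup{(A)}, this is true for every $\eta>0$.
\end{lemma}

\begin{proof}
  There is $z\in\ker A$ with
  \[
  \kappa:=\limsup_l\,\inf_{v\in X}\bigl(\norm{v-z}+Q_l(v)\bigr)>0\;.
  \]
  Fix $\rho>0$ and $\eta_0>0$.
  Choose $\rho'\ge\rho$ such that $\norm{v}\le\rho'$ whenever $\bR(v)\le\sup_{B_\rho}\bR+\eta_0+1$.
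  Let $\Lambda$ be a Lipschitz constant of $\bR$ on the closed ball of radius $3\rho'+\norm{z}$.
  Suppose that~\eqref{eq:U} holds for some $\eta\le\eta_0$ and some non-empty open set $U\subset B_\rho$.

  Let $\lambda\ge1$ and $0<h\le1$.
  As $\cD$ is dense, there is $x\in U$ with $u:=x+\lambda z\in\cD$.
  By~\eqref{eq:U}, this $x$ has a reconstruction with $\limsup_l\bR(x_l)\le\mu(x)+\eta$.
  For large $l$ we then have $\norm{x_l}\le\rho'$, and
  \[
  z_l:=\frac{u-x_l}{\lambda}
  \qquad\text{satisfies}\qquad
  \norm{z_l-z}=\frac{\norm{x-x_l}}{\lambda}\le\frac{2\rho'}{\lambda}\;.
  \]

  Since $Au=Ax$, the point $x_l$ minimises $P_l+G_l$, where
  \[
  G_l(v):=\norm{A(v-u)}^p/t_l+M_l(v)
  \]
  is convex and $G_l(u)=M_l(u)\to0$.
  We compare $x_l$ with the convex combination $x_l+hz_l=(1-h/\lambda)x_l+(h/\lambda)u$ and obtain
  \[
  \frac{h}{\lambda}G_l(x_l)\le P_l(x_l+hz_l)-P_l(x_l)+\frac{h}{\lambda}G_l(u)\;.
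  \]
  By~\eqref{eq:split}, we may replace $P_l$ by $\bR$ at the cost of a term $o(1)$ as $l\to\infty$.
  Moreover, \eqref{eq:hom} gives $Q_l(z_l)\le\gamma\lambda^{-q}(G_l(x_l)+M_l(u))$.
  Therefore
  \[
  Q_l(z_l)\le\gamma\lambda^{1-q}\,\frac{\bR(x_l+hz_l)-\bR(x_l)}{h}+o(1)\;.
  \]
  Replacing $z_l$ by $z$ on the right hand side and using the definition of $\kappa$, we arrive at
  \begin{equation}\label{eq:kappa}
    \kappa\le\frac{2\rho'}{\lambda}+\gamma\lambda^{1-q}\Bigl(\limsup_l\frac{\bR(x_l+hz)-\bR(x_l)}{h}+\frac{2\Lambda\rho'}{\lambda}\Bigr)\;.
  \end{equation}
  The sequence $x_l$ depends on $\lambda$, but $\rho'$ and $\Lambda$ do not.

  In case (A), the upper limit in~\eqref{eq:kappa} is at most $\Lambda\norm{z}$.
  Letting $\lambda\to\infty$ gives $\kappa=0$, a contradiction.
  As $\eta_0$ was arbitrary, this settles case (A).

  In case (B), we take $\eta_0=1$.
  By Lemma~\ref{le:lower} we have $A(x_l-hz)=Ax_l\to Ax$, and the same lemma then shows that $\liminf_l\bR(x_l-hz)\ge\mu(x)$.
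  Hence
  \[
  \limsup_l\frac{\bR(x_l+hz)-\bR(x_l)}{h}
  \le\theta_{z,\rho'}(h)+\limsup_l\frac{\bR(x_l)-\bR(x_l-hz)}{h}
  \le\theta_{z,\rho'}(h)+\frac{\eta}{h}\;.
  \]
  Since $\lambda^{1-q}\le1$, letting $\lambda\to\infty$ in~\eqref{eq:kappa} yields $\kappa\le\gamma(\theta_{z,\rho'}(h)+\eta/h)$.
  This is false if first $h$ and then $\eta$ are chosen small enough, and these choices do not depend on $U$.
\end{proof}

\begin{theorem}\label{th:main}
  Let Assumption~\ref{ass:lin} hold.
  For every parameter sequence, the following statements are equivalent.
  \begin{enumerate}
  \item The kernel condition holds.
  \item For every $y\in A(\cD)$ and every admissible perturbation, all sequences of regularised solutions are consistent.
  \item Every $x\in\cD$ has a consistent reconstruction.
  \end{enumerate}
  If these statements are false, then there is a residual set of elements $x\in X$ that have no norm convergent reconstruction.
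  In case \textup{(A)}, all reconstructions of these elements are unbounded.
\end{theorem}

\begin{proof}
  Assume (i), and let $y=Au$ with $u\in\cD$.
  Let $x^*$ be an $\bR$-minimising solution and take the elements $z_l$ that the kernel condition provides for $z:=x^*-u$.
  By~\eqref{eq:split} and~\eqref{eq:hom},
  \[
  \cT(u+z_l;\alpha^{(l)},y,A)/t_l\le\gamma\bigl(Q_l(z_l)+M_l(u)\bigr)+(1+\varepsilon_l)\bR(u+z_l)\to m(y)\;.
  \]
  Thus (ii) follows from Lemma~\ref{le:comp}.
  Clearly, (ii) implies (iii).
  If (iii) holds, then $\cD+\ker A\subset E_\eta$ for all $\eta>0$, and Lemma~\ref{le:key} gives (i).

  Now suppose that the kernel condition fails.
  Let $E_{\eta,j}\subset E_\eta$ be the set of all $x$ such that, for each $l\ge j$, the functional $\cT(\cdot;\alpha^{(l)},Ax,A)$ has a minimiser $v$ with $\bR(v)\le\mu(x)+\eta$.
  We claim that this set is closed.
  Let $\xi_i\in E_{\eta,j}$ converge in norm to $x$, fix $l\ge j$, and let $v_i$ be corresponding minimisers.
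  A sub-sequence of $v_i$ converges with respect to $\tau$ to some $v$ with $\bR(v)\le\mu(x)+\eta$.
  Along this sub-sequence, we have for all $w\in X$ that
  \[
  \cT(v;\alpha^{(l)},Ax,A)\le\liminf_i\cT(v_i;\alpha^{(l)},A\xi_i,A)\le\cT(w;\alpha^{(l)},Ax,A)\,,
  \]
  which proves the claim.

  For $\rho\in\N$, let $\eta(\rho)$ be as in Lemma~\ref{le:key}.
  Then $E_{\eta(\rho),j}\cap B_\rho$ is nowhere dense.
  Each $x$ with a consistent reconstruction lies in one of these countably many sets, so that such elements form a meagre set.
  In case (A), all the sets $E_{\eta,1}\cap B_\rho$ with $\eta,\rho\in\N$ are nowhere dense.
  They cover the elements with a bounded reconstruction, which proves the last assertion.

  It remains to show that, for a residual set of $x$, every norm convergent reconstruction is consistent.
  The sets
  \[
  \tilde U_j:=\{x\in X:\cV(\alpha^{(l)},Ax,A)/t_l<\mu(x)+1/j\text{ for some }l\ge j\}
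  \]
  are open and invariant under translations by $\ker A$.
  Given $x$, let $x^*$ be an $\bR$-minimising solution for the data $Ax$.
  As $\bR(x^*)=\mu(x^*)$, every $u\in\cD$ close to $x^*$ satisfies $\bR(u)<\mu(u)+1/j$, and hence belongs to $\tilde U_j$.
  Then also $x+(u-x^*)\in\tilde U_j$, which shows that $\tilde U_j$ is dense.
  If $x\in\bigcap_j\tilde U_j$, then Lemma~\ref{le:comp} shows that every reconstruction of $x$ has a consistent sub-sequence.
  If the reconstruction converges in norm, then $\bR(x_l)$ converges, and so the whole sequence is consistent.
\end{proof}

In particular, suppose that a parameter sequence gives norm convergence for all attainable exact data, no matter to which limits.
Then~\eqref{eq:gra} improves to $\bR(x^\dagger)=m(y)$, also in the presence of errors in data and operator.
In case (A), boundedness of the reconstructions is already enough.

\subsection{Hilbert Spaces}

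For quadratic functionals we can treat all attainable data.
Let $X$ and $Y$ be Hilbert spaces, $\tau$ the weak topology, and $p=2$.
Assume that $\cR_k(x)=\norm{L_kx}^2$ with closed linear operators $L_k$ between Hilbert spaces, and that $\cR_k=+\infty$ outside the domain of $L_k$.
Under Assumption~\ref{ass:lin}, the functional $\bR$ is the square of an equivalent Hilbert norm, and $P_l\ge c_0\norm{\cdot}^2$ for some $c_0>0$.
Each $x\in X$ has a unique reconstruction $T_lx$, and there is a unique $\bR$-minimising solution $\Pi x$ for the data $Ax$.
The operators $T_l$ and $\Pi$ are linear and bounded.

\begin{theorem}\label{th:hilbert}
  In this setting, the following statements are equivalent.
  \begin{enumerate}
  \item $\sup_l\norm{T_l}<+\infty$.
  \item For every $x\in X$ and every admissible perturbation of $(Ax,A)$ with bounded linear operators $F^{(l)}$, the regularised solutions converge in norm to $\Pi x$.
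  \end{enumerate}
\end{theorem}

\begin{proof}
  By the uniform boundedness principle, (ii) implies (i).
  Assume (i).
  Then all reconstructions are bounded, and case (A) of Theorem~\ref{th:main} shows that those of the elements of $\cD$ are consistent.
  Thus $\norm{T_lu-\Pi u}\to0$ for $u\in\cD$, and by (i) this extends to all of $X$.

  Let $\hat x_l$ minimise $\cT(\cdot;\alpha^{(l)},y^{(l)},A)$.
  By linearity, $\hat x_l-T_lx$ is the minimiser for the data $y^{(l)}-Ax$.
  Comparing it with zero gives
  \[
  c_0t_l\norm{\hat x_l-T_lx}^2\le\norm{y^{(l)}-Ax}^2=o(t_l)\,,
  \]
  and hence $\hat x_l\to\Pi x$ in norm.
  For every small $r>0$, the closed ball of radius $r$ around $\hat x_l$ therefore lies in $K$ for large $l$.
  On its boundary, the quadratic functional $\cT(\cdot;\alpha^{(l)},y^{(l)},A)$ exceeds its value at the centre by at least $c_0t_lr^2$.
  Replacing $A$ by $F^{(l)}$ changes the values on $K$ by $o(t_l)$.
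  For large $l$, the convex functional $\cT(\cdot;\alpha^{(l)},y^{(l)},F^{(l)})$ is thus larger on the boundary than at the centre, and $\norm{x^{(l)}-\hat x_l}<r$.
\end{proof}

We now make the conditions explicit.
Let $X=Y=\ell^2$ with unit vectors $e_j$, and let $\norm{x}_b^2:=\sum_jj^{2b}x_j^2$.
We take $\bar\alpha=(1,0,\dots,0)$ and $\cR_k=\norm{\cdot}_{b_k}^2$, where $b_1=0$ and $b_k>0$ for $k\ge2$.
Property (F2) follows by truncation.
For $a>0$, let $\mathcal{A}_a$ be the class of linear operators with $\norm{Ax}\le\norm{x}_{-a}$ for all $x$.

\begin{theorem}\label{th:scale}
  For every parameter sequence, the following statements are equivalent.
  \begin{enumerate}
  \item $\alpha_k^{(l)}=O\bigl(t_l^{1+b_k/a}\bigr)$ for all $k\ge2$.
  \item For all $A\in\mathcal{A}_a$, all $y\in A(X)$, and all admissible perturbations, the regularised solutions converge in norm to the minimum norm solution.
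  \item For all $A\in\mathcal{A}_a$, the reconstruction of $e_1$ has no norm accumulation point other than the minimum norm solution.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Assume (i).
  Let $x$ be the minimum norm solution and $u_l$ its truncation to the indices $j\le j_l:=t_l^{-1/(2a)}$.
  Then $\norm{u_l}\le\norm{x}$ and, with some constant $C$,
  \[
  \norm{A(u_l-x)}^2\le t_l\sum_{j>j_l}x_j^2\,,
  \qquad
  \alpha_k^{(l)}\norm{u_l}_{b_k}^2\le Ct_l\sum_{j\le j_l}(j/j_l)^{2b_k}x_j^2\quad\text{for }k\ge2\;.
  \]
  Both sums tend to zero by dominated convergence.
  Thus the parameters are compatible with $y$, and Lemma~\ref{le:comp} gives (ii).
  Clearly, (ii) implies (iii).

  For $z\in\ell^2\setminus\{0\}$, let $A_z$ be the map $x\mapsto(j^{-a}x_j)_j$ followed by the orthogonal projection onto the orthogonal complement of $(j^{-a}z_j)_j$.
  Then
  \[
  \norm{A_zx}=\min_{c\in\R}\norm{x-cz}_{-a}\,,\qquad A_z\in\mathcal{A}_a\,,\qquad\ker A_z=\R z\;.
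  \]
  Omitting the index $l$, put $g_j:=\sum_k\alpha_kj^{2b_k}$ and $w_j:=g_j/(1+j^{2a}g_j)$.
  To compute $T_lx$, we minimise $\sum_j\bigl(j^{-2a}(v_j-x_j-cz_j)^2+g_jv_j^2\bigr)$ over $v$ and $c$.
  For fixed $c$, the minimal value is $\sum_jw_j(x_j+cz_j)^2$.
  This leads to
  \begin{equation}\label{eq:explicit}
    (T_lx)_j=\frac{x_j+c_l(x)z_j}{1+j^{2a}g_j}
    \qquad\text{with}\qquad
    c_l(x)=-\frac{\sum_jw_jx_jz_j}{\sum_jw_jz_j^2}\;.
  \end{equation}
  If $c_l(x)\to c$ along a sub-sequence, then $T_lx\to x+cz$ in norm along this sub-sequence.
  Since $g_1=t_l$, we have in particular
  \begin{equation}\label{eq:c}
    c_l(e_1)=-\frac{z_1}{(1+t_l)W_l(z)}
    \qquad\text{with}\qquad
    W_l(z):=\frac{1}{t_l}\sum_jw_jz_j^2\;.
  \end{equation}

  Now suppose that (i) fails for some $k$, so that $\alpha_k^{a/(a+b_k)}/t_l$ is unbounded.
  Whenever $\alpha_k>0$, the index $j=\lceil\alpha_k^{-1/(2a+2b_k)}\rceil$ satisfies
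  \[
  w_j\ge\tfrac12\min\{g_j,j^{-2a}\}\ge2^{-2a-1}\alpha_k^{a/(a+b_k)}\;.
  \]
  Thus the continuous quadratic forms $W_l$ are not uniformly bounded, and there is $z\in\ell^2$ for which $W_l(z)$ is unbounded.
  As $w_1\le t_l$, we may assume that $z_1=1$.
  By~\eqref{eq:c}, a sub-sequence of the reconstruction of $e_1$ for the operator $A_z$ converges to $e_1$.
  This vector is not orthogonal to $\ker A_z$, and so (iii) fails.
\end{proof}

\begin{example}\label{ex:wrong}
  Let $n=2$, $a=b_2=1$, and $A=A_z$ with $z_j=1/j$.
  Choose $\alpha_2=\alpha_1^\vartheta$ with $1<\vartheta<2$; larger exponents are covered by Theorem~\ref{th:scale}.
  The data $Ae_1$ satisfy all the hypotheses of~\cite[Theorem~3.3]{Gra}, and $e_1$ is the only solution in $\cD$.
  Comparing sums with integrals and using $\int_0^\infty(1+\xi^4)^{-1}d\xi=\pi/\sqrt8$, we find
  \[
  W_l(z)=\frac{1}{t_l}\sum_j\frac{\alpha_1j^{-2}+\alpha_2}{1+\alpha_1j^2+\alpha_2j^4}
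  =\frac{\pi^2}{6}+o(1)+\Bigl(\frac{\pi}{\sqrt8}+o(1)\Bigr)\alpha_1^{3\vartheta/4-1}\;.
  \]
  Hence $T_le_1\to e_1-cz$ in norm, where
  \[
  c=\begin{cases}
    0 & \text{if }\vartheta<4/3\,,\\
    (\pi^2/6+\pi/\sqrt8)^{-1} & \text{if }\vartheta=4/3\,,\\
    6/\pi^2 & \text{if }\vartheta>4/3\;.
  \end{cases}
  \]
  Only the last value gives the minimum norm solution, while the first gives equality in~\eqref{eq:gra}.
  Truncating $z$ at the index $\alpha_2^{-1/4}$ yields $Q_l(z_l)=O(\alpha_2^{3/4}/\alpha_1)$.
  Together with Theorem~\ref{th:main}, this shows that the kernel condition holds precisely for $\vartheta>4/3$.

  By~\eqref{eq:explicit}, the operators $T_l$ are uniformly bounded if and only if the functionals $c_l$ are.
  As $\alpha_1j^2\le1+\alpha_2j^4$, another comparison with integrals gives, up to constant factors,
  \[
  \norm{c_l}=\frac{\bigl(\sum_jw_j^2z_j^2\bigr)^{1/2}}{\sum_jw_jz_j^2}\asymp\frac{\alpha_1+\alpha_2^{5/8}}{\alpha_1+\alpha_2^{3/4}}\;.
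  \]
  So the method converges for all attainable data precisely for $\vartheta\ge8/5$.
  For $4/3<\vartheta<8/5$, it is consistent on $A(\cD)$ but unbounded for a residual set of solutions.
  In particular, statement (ii) of Theorem~\ref{th:main} does not extend to all of $A(X)$.
\end{example}

\begin{example}
  The continuity of $F$ cannot be omitted from Theorem~\ref{th:apriori}.
  Let $X=\ell^2\times\ell^2$, $A(\xi,\zeta)=\xi$, $\cR_1=\norm{\cdot}^2$, $\bar\alpha=(1,0)$, and
  \[
  \cR_2(\xi,\zeta)=\norm{(\xi,\zeta)}^2+\sum_jj(\zeta_j-N_j\xi_j)^2\,,
  \]
  where the sequence $N_j$ takes each positive integer value infinitely often.
  Fix $l$ with $\alpha_2^{(l)}>0$, and let $j\to\infty$ through the indices with $N_j=N:=\lceil t_l^{-1/2}\rceil$.
  Then the coordinate $\zeta_j$ of $T_l(e_j,0)$ tends to $N/(1+t_l+t_lN^2)\ge t_l^{-1/2}/6$.
  Thus $\norm{T_l}\to\infty$ for every parameter sequence with positive components, and no such sequence gives convergence for all data.
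\end{example}

\section{Conclusion}

We have shown that the two restrictions in Grasmair's convergence theorem can be removed by a suitable choice of the minor parameters.
No solution in the joint domain is needed, and the limits minimise the leading terms among all solutions.
An a--posteriori choice achieves this in the full topological setting.
Under a quasi-triangle inequality and a continuity assumption on the operator, so does an a--priori choice that is independent of the solution.

Some condition on the minor parameters is unavoidable, since wrong limits occur already for compact linear operators and quadratic penalties.
For linear problems, the kernel condition is the exact requirement for consistency on $A(\cD)$, and its failure forces divergence for generic solutions.
For operators that smooth by order $a$ in the scale considered above, the exact requirement for the whole class is $\alpha_k=O(\alpha_1^{1+b_k/a})$.

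The dichotomy does not hold in the general topological setting, as Example~\ref{ex:nonlin} shows.
We have not settled the linear case in which neither (A) nor (B) holds, nor that in which $\cD$ is dense only in a topology weaker than that of the norm.
There, only the results of Section~3 and the condition of Lemma~\ref{le:comp} are available.

\end{document}
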